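# Shuffled Borůvka Search: Few Expansions and Few Re-expansions for the Spanning Tree Step of Multi-Goal Path Finding

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard 2-approximation for Multi-Goal Path Finding (MGPF) needs a minimum spanning tree of $k$ terminals under shortest-path distances. The S\* framework finds this tree by heuristic search. We ask how close such a search can come to the least effort possible on each instance, once repeated work on a node is counted.

We consider undirected graphs with positive costs and a strictly consistent metric heuristic, which may be zero. Our randomized algorithm always finds the tree. It expands at most twice as many distinct nodes as any always-correct algorithm, and it re-expands each of them $O(\log^3 k)$ times in expectation. If degrees are bounded and the heuristic is a scaled Manhattan, octile or landmark bound (with a fixed number of landmarks), its expected running time is optimal on every instance up to a polylogarithmic factor. The factor 2 cannot be improved by any always-correct algorithm. Our algorithm abandons Kruskal's order, and we show that reproducing the natural best-first order on pairs of nodes is at least as hard as triangle detection.

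## 1 Introduction

In MGPF, one seeks a cheapest path from an origin to a destination that passes through a given set of goals. The origin, the destination and the goals are the $k$ *terminals*. A 2-approximation is obtained by computing a Minimum Spanning Tree (MST) of the terminals under shortest-path distances and doubling its paths (Kou, Markowsky, and Berman 1981). All the graph search takes place in the MST step. Classical implementations grow equal balls around the terminals (Mehlhorn 1988; Agrawal, Klein, and Ravi 1995). S\* (Chour, Rathinam, and Ravi 2021) steers the growth with heuristics and joins components in Kruskal's order. Chandak et al. (2022) treat continuous spaces.

S\* is evaluated by its expansions and its running time, but no guarantee compares either with the best possible. The gap can be unbounded. Join two terminals by a path of three unit edges, and hang a chain of $n$ nodes, of total cost below 1, from the first. With the zero heuristic, S\* expands the whole chain, whereas three expansions from the second terminal suffice.

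For two terminals, the remedy is known. Eckerle et al. (2017) identified pairs of nodes of which one must be expanded. The NBS algorithm (Chen et al. 2017) expands both nodes of such a pair, and so is within a factor 2 of the necessary expansions. Without heuristics, bidirectional Dijkstra is instance-optimal in several query models (Haeupler et al. 2025; Bertram et al. 2026; Požar 2026). Querying pairs also gives a factor 2 for MSTs with uncertain edge weights (Erlebach et al. 2008).

With many terminals, a new difficulty appears. To avoid an expensive region around one terminal, the other terminals must search far into each other's territory. If each keeps its own labels, as in S\*-unmerged, one node may be processed $k$ times. Pooling labels, as in S\*-merged, helps only after components have been joined, and it can reopen closed nodes. This raises our question: *can one search only a near-minimal region, and pay for that region only a few times?*

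We answer yes, with an algorithm called Shuffled Borůvka Search (SBS). For undirected graphs with positive costs and a strictly consistent metric heuristic, we prove the following.

- SBS expands at most twice as many distinct nodes as any always-correct algorithm for the MST, for every $k$ (Theorem 1). The factor is tight for always-correct algorithms, including randomized ones (Theorem 3).
- Each expanded node is processed $O(\log^3 k)$ times in expectation (Theorem 2). For bounded degree and max-norm heuristics of fixed dimension, the expected running time is instance-optimal up to a polylogarithmic factor (Corollary 1).
- The direct combination of Kruskal's order with the NBS rule has no near-linear-time implementation, unless triangles can be detected in near-linear time (Theorem 4).

The factor 2 alone adapts the pairing ideas above. Our main contribution is to obtain it with near-linear work. To our knowledge, no such time bound was known for general $k$, even with the zero heuristic.

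SBS lets the components search one at a time, in random order. Each search is bidirectional and front-to-front (de Champeaux 1983), and leaves behind the learned bounds of Adaptive A\* (Koenig and Likhachev 2005). We show that a later search revisits a node only if it breaks a record there. Records are rare in a random order, as in Cohen's (1997) least-element lists. Our guarantees concern the MST step, not every possible way of approximating MGPF, and we report no experiments.

## 2 Background and Preliminaries

Let $G=(V,E)$ be a finite, connected, undirected graph with costs $c>0$ and maximum degree $\Delta$. Let $T\subseteq V$ be the terminals, with $k=|T|\ge2$. We write $\delta$ for the least path cost between nodes or sets of nodes. "The MST" means a minimum spanning tree of the complete graph on $T$ with weights $\delta$.

**Heuristics.** The heuristic $h$ is a pseudometric on $V$. We assume that it is *strictly consistent*: $h(u,v)<c(u,v)$ on every edge. It follows that $h(u,v)<\delta(u,v)$ whenever $u\ne v$. The zero heuristic qualifies, as does any consistent metric multiplied by a weight $w<1$. The per-terminal estimates $\bar h_t$ of S\* give the example $h(u,v)=w\max_t|\bar h_t(u)-\bar h_t(v)|$. The case $w=1$ is discussed at the end of Section 3.

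**Expansions and scans.** An algorithm is given $T$ and can evaluate $h$. It may *expand* a terminal or a neighbor of an expanded node, which reveals that node's edges and their costs. A *scan* is one pass over the edges of an expanded node to update labels. Thus expansions count distinct nodes, while scans also count all re-expansions. Arithmetic takes unit time.

A *solver* is a possibly randomized algorithm that returns the MST and its cost on every instance. It may be tailored to be fast on one particular instance.

**Critical pairs.** For distinct $s,t\in T$, let $\beta(s,t)$ be the largest edge weight on the $s$–$t$ path of the MST. It does not depend on which MST is chosen, and $\beta(s,t)\le\delta(s,t)$. Call a pair of nodes $\{u,v\}$ *critical* if, for some distinct $s,t\in T$,

$$\delta(s,u)+h(u,v)+\delta(v,t)<\beta(s,t). \tag{1}$$

This forces $u\neq v$. Let $\nu$ be the maximum number of disjoint critical pairs. The next lemma adapts the argument of Eckerle et al. (2017).

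**Lemma 1.** *Suppose an algorithm returns the MST cost with probability at least $1-\varepsilon$ on every instance. Then it expands a node of any given critical pair with probability at least $1-2\varepsilon$. Its expected number of expansions is therefore at least $(1-2\varepsilon)\nu$, and a solver needs at least $\nu$.*

*Proof.* Given (1), choose $c'$ with
$$h(u,v)<c'<\beta(s,t)-\delta(s,u)-\delta(v,t).$$
Form $G'$ by adding an edge $uv$ of cost $c'$. If this edge already exists, it costs more than $c'$ because $\delta(s,t)\ge\beta(s,t)$, and we lower its cost.

The heuristic remains strictly consistent, no distance increases, and the $s$–$t$ distance drops below $\beta(s,t)$. Exchanging the heaviest edge on the tree path for $st$ shows that the MST cost strictly drops.

Run the algorithm on $G$ and $G'$ with the same random choices. If it expands neither $u$ nor $v$ in $G$, the two runs coincide and one of them is wrong. This event has probability at most $2\varepsilon$. ∎

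## 3 Shuffled Borůvka Search

SBS (Algorithm 1) maintains a forest $F$ on $T$ and works in the phases of Borůvka (1926). In a phase, every component $A\subset T$ finds a path to $T\setminus A$ of cost
$$r_A=\delta(A,T\setminus A).$$

To let the components share work, we use a standard binary splitting. Number the $m$ components from $0$ to $m-1$, using $L=\lceil\log_2m\rceil$ bits. For each bit position and each bit value, the union of the components with that value in that position is a *target*. There are $2L$ targets. Let $\mathcal Z(A)$ be the set of the $L$ targets disjoint from $A$. Their union is $T\setminus A$.

```
Algorithm 1: SBS
1  F := the forest on T with no edges
2  while F has more than one component do            // one phase
3      form the targets
4      for each target Z do
5          b_Z := 0 on Z and ∞ elsewhere;  σ_Z := 0
6          no node is backward-closed for Z
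7      while some component has not been called in this phase do
8          draw one such component A uniformly at random
9          P_A := Nearest(A)
10     for each component A do
11         join the ends of P_A in F, unless this closes a cycle
```

Each target $Z$ has its own labels, which are stored only where they differ from their default values.

- The backward label $b_Z(x)$ is the cost of a known walk from $Z$ to $x$. It lasts for the phase.
- The learned bound $\sigma_Z(x)$ also lasts for the phase.
- The forward label $g_Z(x)$ is the cost of a known walk from the current component $A$ to $x$. It lasts for one call.

A *backward scan* of $v$ makes $v$ backward-closed and sets $b_Z(y):=\min\{b_Z(y),b_Z(v)+c(v,y)\}$ for each neighbor $y$. A node is *backward-open* if its backward label is finite and it is not backward-closed. The forward notions are defined in the same way with $g_Z$. With $\min\emptyset=\infty$, put

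$$\eta_Z(x)=\min_{v\text{ backward-open}}\bigl(h(x,v)+b_Z(v)\bigr),\qquad \phi_Z(x)=\max\{\sigma_Z(x),\eta_Z(x)\}.$$

```
Algorithm 2: Nearest(A)                    // Z ranges over 𝒵(A)
1  for each Z: g_Z := 0 on A and ∞ elsewhere; no node is forward-closed
2  loop
3      μ := min of g_Z(x) + b_Z(x) over all Z and x
4      choose Z and a forward-open u minimizing f = g_Z(u) + φ_Z(u)
5      if f ≥ μ then exit the loop         // f = ∞ if there is no such u
6      v := a backward-open node attaining η_Z(u)
7      if neither u nor v is expanded then expand both
8      if v is expanded then scan v backward for Z
9      else scan u forward for Z
10 for each Z and each forward-closed u, by non-increasing g_Z(u), do
11     σ_Z(u) := μ − g_Z(u)
12     b_Z(u) := min{ b_Z(u), min over neighbors y of c(u,y) + b_Z(y) }
13 return a path of cost μ, as found in line 3
```

From here on, line numbers refer to Algorithm 2. Lines 7–9 scan only expanded nodes. Each full iteration closes a node, so the loop terminates.

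Line 11 is the Adaptive A\* update. Line 12, which we also count as a scan, handles ties. It ensures that wherever a learned bound is exact, a path attaining it is already known. Components with a long shortest path in common therefore do not each retrace it.

### 3.1 Correctness of SBS

Fix a phase. We omit the subscript $Z$ when the target is clear. A label is *exact* if it equals the corresponding distance. Exact labels never change.

**Lemma 2.** *For each target $Z$, throughout the phase:*

*(a) every backward-closed node has an exact backward label;*

*(b) for every $x$, either $b(x)=\delta(x,Z)$ or $\eta(x)<\delta(x,Z)$;*

*(c) $\eta(x)$ never decreases.*

*Proof.* As long as (a) holds, consider a shortest path from $Z$ to any node. Its first node that is not backward-closed, if there is one, is open with an exact label. Indeed, that node lies in $Z$ or its predecessor was scanned with an exact label.

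(a) Suppose the node $v$ of line 6 has $b(v)>\delta(v,Z)$. Let $y$ be the first non-closed node on a shortest path from $Z$ to $v$. Then
$$h(u,y)+b(y)\le h(u,v)+\delta(v,y)+\delta(y,Z)<h(u,v)+b(v),$$
contradicting the choice of $v$.

(b) If $b(x)$ is not exact, a shortest path from $Z$ to $x$ has a first non-closed node $y\neq x$. Then
$$\eta(x)\le h(x,y)+\delta(y,Z)<\delta(x,y)+\delta(y,Z)=\delta(x,Z).$$

(c) Closing a node removes a term from the minimum. A label $b(x)$ can only be lowered to $c(x,y)+b(y)$ for a neighbor $y$. This $y$ was open just before the operation, since otherwise its edges would already have been relaxed with an exact label. For any node $z$, the new term is
$$h(z,x)+c(x,y)+b(y)\ge h(z,y)+b(y)\ge\eta(z).\qquad∎$$

Define the *slack* of component $B$ at node $x$ by
$$\rho_B(x)=r_B-\delta(B,x).$$
It depends on the components of the phase but not on their order. If $Z\in\mathcal Z(B)$, then $\rho_B(x)\le\delta(x,Z)$.

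Let $S_Z(x)$ be the largest slack at $x$ among the components disjoint from $Z$ whose calls have finished, or $-\infty$ if there are none. The analysis rests on two properties, required for all $Z$ and $x$:

**(R)** $\ \phi_Z(x)=\max\{S_Z(x),\eta_Z(x)\}$.

**(E)** Either $b_Z(x)=\delta(x,Z)$ or $\sigma_Z(x)<\delta(x,Z)$.

Property (R) says that the heuristic reflects the slack of every earlier search toward $Z$, even at nodes that search never reached. Both properties hold at the start of a phase.

**Lemma 3.** *Suppose (R) and (E) hold when Nearest($A$) is called. Then they hold throughout its loop, and:*

*(a) every forward-closed node has an exact forward label;*

*(b) every iteration that passes line 5 has $f<r_A$, and the loop exits with $\mu=r_A$;*

*(c) (R) and (E) hold when the call has finished.*

*Proof.* During the loop, $\sigma$ and $S$ are fixed, $\eta$ does not decrease, and exact labels stay exact. So (R) and (E) persist. Each of the functions $\eta$ and $\rho_B$ changes by at most $\delta(x,y)$ between $x$ and $y$. Hence (R) gives

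$$\phi(x)\le\delta(x,y)+\phi(y). \tag{2}$$

Property (E) and Lemma 2(b) give

$$b(x)=\delta(x,Z)\quad\text{or}\quad\phi(x)<\delta(x,Z). \tag{3}$$

(a) By induction, the first node that is not forward-closed on any shortest path from $A$ is open with an exact label. Suppose $u$ is about to be scanned and $g(u)>\delta(A,u)$. Let $y$ be that first node on a shortest path to $u$. Since $f$ is finite, (2) gives
$$g(y)+\phi(y)\le\delta(A,u)+\phi(u)<f,$$
contradicting line 4.

(b) We claim that at line 5, either $\mu=r_A$ or $f<r_A$. Take a path of cost $r_A$ from $A$ to $T\setminus A$, and a target $Z\in\mathcal Z(A)$ containing its last node. Let $x$ be its first node that is not forward-closed for $Z$, or its last node if there is none. Then
$$g(x)+\delta(x,Z)=r_A.$$
If $b(x)$ is exact, then $\mu=r_A$. Otherwise $x\notin Z$, so $x$ is forward-open, and (3) gives $f\le g(x)+\phi(x)<r_A$. This proves the claim.

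An iteration passes line 5 only if $f<\mu$, which gives $f<r_A$ in either case. At exit we have $f\ge\mu\ge r_A$, so the claim gives $\mu=r_A$.

(c) Targets containing $A$ are untouched, so let $Z\in\mathcal Z(A)$. Unprimed symbols denote values at the exit from the loop, and primed symbols denote values after the call. At exit,

$$g(y)+\phi(y)\ge r_A\quad\text{for every forward-open }y. \tag{4}$$

We first check (R). We have $S'=\max\{S,\rho_A\}$. Since $\eta'\ge\eta$, we also have $\max\{\sigma,\eta'\}=\max\{S,\eta'\}$.

If $x$ is forward-closed, then (a) and (b) give $\sigma'(x)=\rho_A(x)>\sigma(x)$, and (R) follows at $x$.

Otherwise $\sigma'(x)=\sigma(x)$, and it suffices to show $\phi(x)\ge\rho_A(x)$. Let $y$ be the first non-closed node on a shortest path from $A$ to $x$. By (2) and (4),
$$\phi(x)\ge\phi(y)-\delta(y,x)\ge r_A-\delta(A,y)-\delta(y,x)=\rho_A(x).$$

For (E), only forward-closed nodes $u$ with $\rho_A(u)=\delta(u,Z)$ need attention. We show that line 12 makes $b(u)$ exact, by induction along the order of line 10.

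By (b), $\rho_A(u)>0$, so $u\notin Z$. Let $y$ follow $u$ on a shortest path from $u$ to $Z$. Then
$$g(u)+c(u,y)=r_A-\delta(y,Z)\le\delta(A,y)\le g(y)\le g(u)+c(u,y).$$
Equality holds throughout. Thus $g(y)>g(u)$ and $\rho_A(y)=\delta(y,Z)$.

If $y$ is forward-closed, it was treated before $u$, and $b(y)$ is exact by induction. If $y$ is forward-open, (4) gives $\phi(y)\ge\delta(y,Z)$, and $b(y)$ is exact by (3). In both cases line 12 sets $b(u)=\delta(u,Z)$. ∎

By induction, Lemma 3 applies to every call. So each $P_A$ is a cheapest connection from $A$ to the other terminals.

We recall why Borůvka's step is valid in the presence of ties. Draw an arc from each $A$ to the component where $P_A$ ends. Each weakly connected piece has exactly one cycle. Algorithm 1 drops one arc of that cycle, leaving a tree directed toward a root. Consider inserting the remaining arcs by increasing depth. When the arc of $A$ is inserted, no forest edge leaves $A$, so the cut property keeps $F$ inside an MST. The number of components at least halves, and there are at most $\log_2k$ phases.

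Finally, consider any iteration that reaches line 7. Let $s\in A$ be nearest to $u$, and let $t\in Z$ be nearest to $v$. The tree path from $s$ to $t$ leaves $A$, so $\beta(s,t)\ge r_A$. By Lemma 3(b),
$$\delta(s,u)+h(u,v)+\delta(v,t)\le f<r_A\le\beta(s,t).$$
Hence $\{u,v\}$ is critical. The pairs that line 7 expands are disjoint, so there are at most $\nu$ of them. Together with Lemma 1, this proves our first theorem.

**Theorem 1.** *For an undirected graph with positive costs and a strictly consistent pseudometric heuristic, every run of SBS finds the MST and expands at most $2\nu$ nodes. This is at most twice the number expanded by any solver on the same instance.*

The union of the chosen paths contains a Steiner tree that costs no more than the MST. Doubling this tree gives the usual 2-approximation for MGPF.

### 3.2 Re-expansions and running time

**Counting scans.** Suppose that $A$ scans $u$ forward for $Z$. By Lemma 3 and (R),
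$$\rho_A(u)=r_A-g_Z(u)>\phi_Z(u)\ge S_Z(u).$$
So $A$ has strictly larger slack at $u$ than every earlier component disjoint from $Z$.

The set of expanded nodes depends on the random order, so we condition on when a node is expanded. Fix the earlier phases, a target $Z$ and a node $u$. Let $\tau\in\{0,\dots,m\}$ be the least number of calls in this phase after which $u$ is expanded, or $\infty$ if there is none.

No call before the $\tau$-th scans $u$, and the $\tau$-th scans it forward for $Z$ at most once. Given the history through call $\tau$, the remaining components come in uniformly random order, and their slacks are fixed numbers. Among those disjoint from $Z$, the $j$-th beats its $j-1$ predecessors with probability at most $1/j$.

Write $H_m=\sum_{j\le m}1/j$. The expected number of forward scans of $u$ for $Z$ is thus at most $(1+H_m)\Pr[\tau<\infty]$. Line 12 adds one scan for each forward scan, and there is at most one backward scan. Summing over $O(\log k)$ targets and at most $\log_2k$ phases gives

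$$\mathbb E[\text{number of scans of }u]=O(\log^3k)\cdot\Pr[u\text{ is expanded}]. \tag{5}$$

**Selecting a pair.** Let $N$ bound the total degree of the expanded nodes on every run. By Theorem 1, we may take $N=\min\{2\Delta\nu,2|E|\}$. Every terminal is an end of a revealed edge, so $k\le2N$.

A *closest-pair structure* maintains two sets of weighted nodes under insertions and deletions. It reports a pair, one node from each set, that minimizes $h$ plus the two weights. Let $Q(N)=\Omega(\log N)$ bound its amortized time per operation on $O(N)$ nodes. Loh (2003) used such structures for front-to-front search with the Manhattan metric.

We adapt the waiting and ready queues of NBS. For each target, forward-open nodes first *wait* in a heap keyed by $g+\sigma$. Later they become *ready*, and move to one side of a closest-pair structure with weight $g$. The other side holds the backward-open nodes with weight $b$. A node whose forward label changes returns to waiting.

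Let $f_Z$ be the minimum of $g+\phi$ over the forward-open nodes. It never decreases during the loop of a call: backward scans cannot lower $\phi$, and by (2) a forward scan creates no smaller value. We maintain the invariant that ready nodes satisfy $g+\sigma\le f_Z$.

Let $f_{\rm wait}$ be the least waiting key and $f_{\rm pair}$ the closest-pair value. Then $f_Z\ge\min\{f_{\rm wait},f_{\rm pair}\}$. While $f_{\rm wait}<f_{\rm pair}$, we make the top waiting node ready, which preserves the invariant. Afterwards $f_{\rm pair}\le f_Z$. So either $f_Z=\infty$, or the closest pair $(u,v)$ satisfies
$$g(u)+\phi(u)=\max\{g(u)+\sigma(u),f_{\rm pair}\}\le f_Z.$$
This pair implements lines 4 and 6 for $Z$. A heap selects the best target.

Each label assignment causes $O(1)$ data structure operations, including its later removal and an update of $\mu$. There are $O(k\log^2k)$ initial assignments. By (5), scans examine $O(N\log^3k)$ edges in expectation.

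Each assignment also creates a permanent record holding its source terminal and a pointer to the record it came from. Following and marking these pointers recovers the union of the output paths, visiting each record at most once. We obtain the following.

**Theorem 2.** *Under the assumptions of Theorem 1, SBS scans each node $O(\log^3k)$ times in expectation, conditional on expanding it. It makes $O(\nu\log^3k)$ scans in expectation, and it constructs the Steiner tree in expected time $O(N\,Q(N)\log^3k)$.*

For $h=0$, two heaps give $Q(N)=O(\log N)$. More generally, suppose that

$$h(u,v)=\max_{1\le i\le p}|\pi_i(u)-\pi_i(v)|, \tag{6}$$

where $p$ is fixed and each $\pi_i$ can be evaluated in constant time. This covers Manhattan distance, octile distance, a fixed number of landmarks, and scaled maxima of these.

Add the negated coordinates, so that $h(u,v)=\max_{i\le2p}(\pi_i(u)-\pi_i(v))$. For a query $u$, the nodes $v$ at which index $i$ attains the maximum form an orthant in the coordinates $\pi_j(v)-\pi_i(v)$, $j\ne i$. On that orthant we minimize the weight of $v$ minus $\pi_i(v)$. Dynamic range trees do this in polylogarithmic time in any fixed dimension (Willard and Lueker 1985).

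Eppstein (1995) showed that, for any function on pairs, polylogarithmic-time dynamic nearest-neighbor search yields dynamic closest pairs with an extra amortized factor $O(\log^2N)$. Hence $Q(N)=\log^{O(1)}N$, and Lemma 1 gives the following comparison.

**Corollary 1.** *On undirected graphs of bounded degree with positive costs, and with a strictly consistent heuristic of the form (6) for fixed $p$, SBS runs in expected time $O(\nu\log^{O(1)}(2\nu))$. Every algorithm that returns the MST cost with probability at least $2/3$ on all instances needs expected time $\Omega(\nu)$ on the same instance.*

**Unbounded degrees.** The degree restriction can be removed in a finer access model. Suppose that parallel edges are allowed and that adjacency lists are read one entry at a time, up to an end marker. Call a node expanded once its marker has been read. In line 7, continue reading the two lists in lockstep until one is complete.

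Placing the new edge of Lemma 1 last in both lists shows that a solver completes one list of every critical pair. Each lockstep step therefore reads a fresh entry that the solver also reads. So SBS reads at most twice as many entries as any solver, and the time bound of Theorem 2 holds with $N$ equal to twice that solver's count.

**Heuristics that are not strict.** If only $h\le c$ is known, run SBS with $wh$ for $w<1$ sufficiently close to 1. Every resulting critical pair satisfies (1) for $h$ with "$\le$" in place of "$<$". The upper bounds hold with $\nu$ defined from this larger family of pairs. Lemma 1 does not cover the added pairs, so we claim no instance optimality in this case.

## 4 Lower Bounds

### 4.1 The factor two

Chen et al. (2017) proved that 2 is optimal for deterministic bidirectional search. We show that randomization does not help in our model.

Let $h=0$, and join two terminals by an edge of cost 3. From each terminal hang a chain with edge costs $1/M$. Counting its terminal, one chain has $M+1$ nodes and the other has $n\le M$. The critical pairs are exactly those with one node in each chain, so a solver must expand one chain completely. Dijkstra's algorithm from the short side uses $n=\nu$ expansions.

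Choose the short side uniformly. Independently choose $n$ with $\Pr[n\ge i]=1/i$ for $i\le M$, so that $\mathbb E[n]=H_M$. Name nodes by side and position, and fix the solver's random choices. Until it finds the end of a chain, it follows one fixed sequence of expansions.

Let $j\le M$, and suppose that the first $j-1$ steps of this sequence take $x$ nodes from one side and $y$ from the other. A $j$-th expansion occurs with probability at least
$$\frac12\left(\frac1{x+1}+\frac1{y+1}\right)\ge\frac2{j+1}.$$
The expected number of expansions is therefore at least $2H_M-2$. Letting $M$ grow proves the following.

**Theorem 3.** *For every solver and all constants $\alpha<2$ and $C$, there is an instance with $k=2$ and $h=0$ on which its expected number of expansions exceeds $\alpha\nu+C$, while another solver uses $\nu$.*

### 4.2 The cost of best-first order

The *level* of a critical pair is the least left side of (1) over the choices of $s,t$ that satisfy (1). The *best-first rule* repeatedly takes a critical pair of unexpanded nodes of least level and expands both, until no such pair remains. It is the direct combination of Kruskal's order with NBS, and it too expands at most $2\nu$ nodes. We show that its order encodes arbitrary distance queries.

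Let $G_0$ be a connected graph with $m$ edges, positive integer costs and distances $\delta_0$. We are given $q$ queries "is $\delta_0(x_i,y_i)\le\theta_i$?", with integers $\theta_i\ge0$. Choose an integer $D$ larger than the total edge cost and every $\theta_i$. Put
$$M=(2q+1)D,\qquad\beta_i=M+2iD+\theta_i+1\le M+(2i+1)D\le2M.$$
Set $h=0$ and add terminals $t_0,\dots,t_q$. For each $i\ge1$, add:

- an edge $t_ix_i$ of cost $M+iD$;
- an edge $t_it_0$ of cost $\beta_i$;
- a leaf $v_i$ attached to $y_i$ at cost $iD$;
- a leaf $w_i$ attached to $t_i$ at cost $\beta_i-\frac12$.

Finally, hang from $t_0$ a chain of total cost below $\frac14$, with more nodes than the rest of the graph. Call this chain, together with $t_0$, the *tail*. The instance has $O(m+q)$ edges.

Every edge at $t_i$, for $i\ge1$, costs more than $M$. Hence the MST is the star at $t_0$, with $\beta(t_0,t_i)=\beta_i$, and all values of $\beta$ are at most $2M$. No two tail nodes form a critical pair, so an unexpanded tail node always remains.

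Each $t_i$ with $i\ge1$ forms a critical pair of level below $\frac14$ with any tail node. Pairs containing some $v_i$ have level above $M$. Thus $t_1,\dots,t_q$ are expanded before any $v_i$.

Since $\delta(t_0,v_i)>2M$, the distance to $v_i$ in (1) must be measured from some $t_j$ with $j\ge1$. Its partner must then lie within distance $M$ of another terminal. So $v_i$ can be expanded only together with a tail node, and only if
$$\delta(t_j,v_i)=M+(i+j)D+\delta_0(x_j,y_i)<\beta_j.$$
The equality holds because a path of cost below $2M$ from $t_j$ to $v_i$ passes through no other terminal. The inequality is impossible for $j<i$. For $j>i$, the level is at least $M+(2i+1)D\ge\beta_i$.

If $\delta_0(x_i,y_i)>\theta_i$, then $j=i$ is also impossible. The leaf $w_i$ forms a critical pair of level below $\beta_i-\frac14$ with any tail node. So $w_i$ is expanded while $v_i$ is still unexpanded.

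If $\delta_0(x_i,y_i)\le\theta_i$, then $v_i$ forms a critical pair of level below $\beta_i-\frac34$ with any tail node. Every critical pair containing $w_i$ has level at least $\beta_i-\frac12$. So $v_i$ is expanded first.

The expansion order therefore answers all the queries.

To detect a triangle in a simple graph, let $G_0$ be its bipartite double cover with unit costs, plus a hub joined to every node at cost 2. For each original edge $xy$, ask whether the first copies of $x$ and $y$ are within distance 2. This holds exactly when $x$ and $y$ have a common neighbor.

**Theorem 4.** *Suppose the expansion order of the best-first rule, under some tie-breaking, can be computed in time $R(m)$ on instances with at most $m$ edges and $h=0$. Then $q$ threshold distance queries in a connected $m$-edge graph with positive integer costs can be answered in time $R(O(m+q))+O(m+q)$. In particular, triangles can be detected in time $R(O(m))+O(m)$.*

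No near-linear algorithm is known for either problem. On the same instances, SBS finds the MST in expected time $O(|E|\log^4|E|)$.

### 4.3 The role of closest pairs

Some closest-pair computation is unavoidable. Let $P_1$ and $P_2$ be sets of $n$ points in a pseudometric space, let $\theta>0$, and let $M$ exceed the diameter of $P_1\cup P_2$. Place two new terminals at any of these points and join them at cost $2M+\theta$. Attach the points of $P_1$ to the first terminal, and those of $P_2$ to the second, as leaves at cost $M$.

The critical pairs without a terminal are exactly the pairs in $P_1\times P_2$ at distance below $\theta$. If there are none, then $\nu\le2$.

Now run a solver that always expands at most $\alpha\nu$ nodes. If it expands more than $2\alpha$ nodes, a close pair exists. Otherwise, by Lemma 1, every close pair contains one of the at most $2\alpha$ expanded nodes, and we test these directly.

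**Theorem 5.** *Given a solver that always expands at most $\alpha\nu$ nodes, one can decide whether two $n$-point sets contain a cross pair with $h<\theta$ using one run on an instance with $O(n)$ edges and $O(\alpha n)$ further evaluations of $h$.*

## 5 Conclusions

With positive costs and a strictly consistent metric heuristic, the spanning tree behind the 2-approximation for MGPF can be found with at most twice the optimal number of expansions. Repeated work costs only an expected factor $O(\log^3k)$, when the components search in random order and pass on what they learn. We do not know whether this factor can be made constant, or whether a deterministic algorithm can achieve a polylogarithmic one. An experimental comparison with S\* also remains to be done.
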